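# Deep Linear Networks with Weight Decay Can Be Trained to Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

With weight decay, training a linear network of depth $L\ge 3$ is a non-convex problem. Its global minimizers are known for scalar outputs, for whitened inputs and in the interpolation limit. We determine, up to absolute constants, the best relative error achievable in polynomial time on general data. We rewrite the network as parallel scalar branches with orthogonal output directions and dualize the orthogonality constraint. The resulting convex problem is within a factor $e$ of the optimum for every depth, dimension and dataset, and a spectral algorithm finds weights that meet this bound. If the inputs have condition number at most $\kappa$, the factor is also at most $\kappa^{2/L}$. We then prove inapproximability of the same order. Unless $\mathsf P=\mathsf{NP}$, the optimal approximation ratio is $1+\Theta(\min\{1,(\log\kappa)/L\})$, uniformly over $L\ge3$ and $\kappa\ge2$.

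## 1 Introduction

Deep linear networks are the simplest models in which depth affects optimization. Without regularization, their training problem is reduced-rank regression, which has an explicit solution (Izenman, 1975), and their local minima are global (Kawaguchi, 2016). With weight decay, a two-layer network is equivalent to a convex nuclear norm problem. From three layers on, weight decay creates spurious local minima (Mehta et al., 2018; Ziyin et al., 2022).

Global solutions are known in three special cases. Ziyin et al. (2022) reduce the scalar-output problem to one real unknown and leave vector outputs as an open problem. Chen et al. (2025) classify all critical points for orthogonal inputs and note that their analysis is limited to that case; see also Kamber & Parhi (2026). Wang, Ergen & Pilanci (2023) solve the minimum norm interpolation problem in closed form.

The last work is our starting point. It identifies weight decay with a Schatten-$2/L$ penalty, as do Dai et al. (2021). It also shows that dualizing a deep network twice produces a network with many parallel branches, whose training problem is convex. That relaxation can be far from the original problem. For $X=Y=I_K$, the primal and dual formulas in their Theorem 3 give values in the ratio $K^{1-2/L}$ once the scale is optimized. We use the same passage to parallel branches, but apply it to a different constraint.

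On the negative side, $\ell_p$-penalized regression is NP-hard for $p<1$ (Chen et al., 2014), as are several problems over orthogonal matrices (Briët et al., 2017; Lai et al., 2026). The former concerns a penalty tied to coordinates, and the latter allow general objectives. We are not aware of an earlier approximation ratio for regularized deep linear networks that is independent of the data and dimension, or of a constant-factor inapproximability result.

### 1.1 Contributions

We show that **the approximability of training is governed by the single quantity $(\log\kappa)/L$**.

- We construct a convex dual whose **multiplicative duality gap is at most $\min\{e^{1-1/L},\kappa^{2/L}\}$**. For three layers this is below $1.95$ on every dataset.
- We give a **deterministic polynomial-time algorithm** that attains this factor to any prescribed accuracy.
- We prove that **the order of the relative error is optimal** in depth and conditioning simultaneously. Moreover, there is no approximation scheme for any $\kappa>1$ unless $\mathsf P=\mathsf{NP}$.

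Table 1 places these results among the known ones.

| Data | Previous work | This paper |
|---|---|---|
| Scalar output or whitened input | reduces to scalar problems | dual is exact |
| Condition number $\kappa\ge2$ | — | optimal ratio $1+\Theta(\min\{1,(\log\kappa)/L\})$ |
| Arbitrary | relaxation gap $K^{1-2/L}$ (interpolation) | gap and ratio below $e$ |

*Table 1: Guarantees for linear networks of depth $L\ge3$ with weight decay.*

### 1.2 Notations

The inputs are $X\in\mathbb R^{N\times d}$ and the labels are $Y\in\mathbb R^{N\times K}$. The condition number $\kappa(X)$ is the ratio of the largest to the smallest nonzero singular value. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $[A,B]=AB-BA$. For symmetric $A$, $\operatorname{tr}(A)_+$ is the sum of its positive eigenvalues. The symbol $\min_U$ denotes a minimum over orthonormal bases $(u_j)$ of the output space. Projectors are orthogonal.

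### 1.3 Motivations and Background

Fix a depth $L\ge3$ and a rational $\beta>0$. Let all hidden widths be at least $\min\{d,K\}$, so that there is no bottleneck. The training problem is

$$
P=\min_{W_1,\dots,W_L}\ \|XW_1\cdots W_L-Y\|_F^2+\beta\sum_{l=1}^L\|W_l\|_F^2. \tag{1}
$$

We assume $X^TY\ne0$, since otherwise zero weights are optimal.

By Proposition 2 of Wang et al. (2023), the least value of $\sum_l\|W_l\|_F^2$ subject to $W_1\cdots W_L=W$ is $L\sum_i\sigma_i(W)^{2/L}$. It is attained by splitting a singular value decomposition of $W$ evenly across the layers. Hence

$$
P=\min_W\ \|XW-Y\|_F^2+\beta L\operatorname{tr}\big((W^TW)^{1/L}\big). \tag{2}
$$

For general $X$, no known basis diagonalizes both terms. This leads to two questions.

> *Is there a convex problem whose value is always within a constant factor of $P$?*
>
> *How close to $P$ can a polynomial-time algorithm get?*

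### 1.4 Organization

Section 2 gives the parallel form of (1) and states the main result. Section 3 develops the dual problem and the algorithm. Section 4 contains the lower bounds. Proofs are in the appendices.

## 2 Standard networks vs orthogonal parallel architectures

Put $n=L-1$ and $c=\beta n$. For a scale $s\ge0$ and a unit vector $u\in\mathbb R^K$, define

$$
R(s)=Y^T\big(I+s^nXX^T/\beta\big)^{-1}Y,\qquad f(u)=\min_{s\ge0}\ u^TR(s)u+cs .
$$

The matrices $R(s)$ are positive semidefinite and decrease with $s$.

**Proposition 1.** *The number $f(u)$ is the optimal value of a scalar-output network with labels $Yu$, and*

$$
P=\min_U\sum_{j=1}^Kf(u_j). \tag{3}
$$

*From any orthonormal basis $(u_j)$ and scales $(s_j)$, one can construct weights whose objective in (1) is at most $\sum_j\big(u_j^TR(s_j)u_j+cs_j\big)$.*

A standard network therefore consists of $K$ scalar branches, coupled only through the constraint $\sum_ju_ju_j^T=I$. Our main result measures the computational price of this coupling.

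**Theorem 1 (main result).** *There is an absolute constant $c_0>0$ with the following property. Fix $L\ge3$, $\beta>0$ and $\kappa\ge2$, and consider rational data with $\kappa(X)\le\kappa$.*

1. *For every $\varepsilon>0$, weights with objective at most $(1+\varepsilon)\min\{e^{1-1/L},\kappa^{2/L}\}\,P$ can be computed in time polynomial in the input length and $1/\varepsilon$.*
2. *It is NP-hard to approximate $P$ within the factor $1+c_0\min\{1,(\log\kappa)/L\}$.*

The two parts match in order because $\min\{e,\kappa^{2/L}\}\le1+4\min\{1,(\log\kappa)/L\}$.

## 3 Training within a constant factor

### 3.1 A dual problem with bounded gap

We attach a symmetric multiplier $Z$ to the coupling constraint. This gives the convex problem

$$
D=\max_Z\ \operatorname{tr}Z\quad\text{s.t.}\quad Z\preceq R(s)+csI\ \text{ for all }s\ge0. \tag{4}
$$

It has the same form as the dual of the quantum detection problem (Yuen et al., 1975). As in Wang et al. (2023), the bi-dual allows additional branches, and Carathéodory's theorem bounds their number.

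**Proposition 2.** *We have*

$$
D=\min\Big\{\sum_j\lambda_jf(u_j):\ \lambda_j\ge0,\ \|u_j\|=1,\ \sum_j\lambda_ju_ju_j^T=I\Big\}, \tag{5}
$$

*and $K(K+1)/2+1$ branches suffice. In particular, $D\le P$.*

### 3.2 A spectral algorithm

The directions in (5) need not be orthogonal. To obtain a standard network, we solve a separate eigenvalue problem at each scale and then force the selected subspaces to be nested. Geometrically spaced scales make the nesting cheap. The use of shifted geometric grids, and the resulting constant $e$, come from online bidding and incremental medians (Chrobak et al., 2008).

Set $s_-=\min\{1,\beta c/\|X^TY\|_F^2\}$ and $s_+=\|Y\|_F^2/c$.

**Algorithm 1.** Given an integer $r\ge1$, run the following steps for $i=1,\dots,r$ and return the best network.

1. Put $s_0=0$ and $s_k=s_-e^{k-2+i/r}$ for $k=1,\dots,J$, where $J\ge1$ is the first index with $s_J\ge s_+$.
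2. Put $\Delta_k=R(s_{k-1})-R(s_k)$. Let $\mathcal U_k$ be spanned by the eigenvectors of $\Delta_k$ with eigenvalue above $cs_k$.
3. Put $\mathcal S_k=\mathcal U_k+\dots+\mathcal U_J$, with $\mathcal S_0=\mathbb R^K$ and $\mathcal S_{J+1}=\{0\}$.
4. For $0\le k\le J$, assign the scale $s_k$ to an orthonormal basis of $\mathcal S_k\cap\mathcal S_{k+1}^\perp$. Apply Proposition 1.

**Theorem 2.** *For all $X$ and $Y$, Algorithm 1 returns weights with objective at most $e^{(1+1/r)(1-1/L)}D$. Consequently,*

$$
D\le P\le e^{1-1/L}D .
$$

For well-conditioned data, a single eigendecomposition does better. The basis below is the one obtained when the penalty is placed on $XW$ instead of $W$, as in Chen et al. (2013).

**Theorem 3.** *Any orthonormal eigenbasis $(u_j)$ of $Y^TXX^\dagger Y$ satisfies $\sum_jf(u_j)\le\kappa(X)^{2/L}D$.*

With the implementation in Appendix A.5, Theorems 2 and 3 give part 1 of Theorem 1.

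## 4 Limits of polynomial-time training

### 4.1 A hard problem over orthonormal bases

For symmetric $K\times K$ matrices $A$ and $M$, define

$$
Q(A,M)=\min_U\sum_j\min\big\{0,\ u_j^TMu_j-(u_j^TAu_j)^2\big\}.
$$

**Theorem 4.** *There is an absolute constant $\gamma>0$ such that it is NP-hard to estimate $Q(A,M)$ within additive error $\gamma K$, for rational $A,M$ with $\|A\|,\|M\|\le1$.*

The difficulty is to obtain a gap proportional to $K$ with only two matrices of bounded norm. The reduction from Max-Cut must then place many vertices in the same eigenspace of $A$, where a basis can mix them. We neutralize this mixing by attaching inequivalent representations of $\mathrm{SL}_3(\mathbb Z)$ to the edges. Separating representations by property (T) is a known device in operator algebras (Wassermann, 1991; Pisier, 2014). The small rotation in Lemma 2 is of Schrieffer–Wolff type (Bravyi et al., 2011).

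### 4.2 Embedding into the training problem

We embed $Q$ into (1) in three regimes. None of the constants below depends on $\beta$.

**Proposition 3.** *For every $L\ge3$ and rational $\kappa>1$, there is $\varepsilon(L,\kappa)>0$ such that approximating $P$ within $1+\varepsilon(L,\kappa)$ is NP-hard. This holds even when $X$ is diagonal with two distinct diagonal entries, in the ratio $\kappa$.*

**Proposition 4.** *There are absolute constants $L_0,c_1>0$ such that, for $L\ge L_0$, approximating $P$ within $1+c_1/L$ is NP-hard when $\kappa(X)=2$.*

**Proposition 5.** *There are absolute constants $m,\ell_0,\omega_0,c_2>0$ such that, whenever $\ell_0\le\ell\le\omega_0n$, approximating $P$ within $1+c_2\ell/n$ is NP-hard when $\kappa(X)\le e^{m\ell}$.*

Given $L\ge3$ and $\kappa\ge2$, take $\ell=\min\{\omega_0n,(\log\kappa)/m\}$. If $\ell\ge\ell_0$, Proposition 5 gives a gap of order $\min\{1,(\log\kappa)/L\}$.

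Otherwise $\min\{L,\log\kappa\}$ is bounded by an absolute constant, so a gap of order $1/L$ at condition number $2$ is enough. Proposition 4 provides it for $L\ge L_0$, and Proposition 3 provides it for the finitely many remaining depths. Part 2 of Theorem 1 follows.

## 5 Conclusion

Dualizing the orthogonality of parallel branches gives a convex problem within a factor $e$ of deep linear training with weight decay. A spectral algorithm attains this bound, and the best polynomial-time relative error has order $\min\{1,(\log\kappa)/L\}$ unless $\mathsf P=\mathsf{NP}$.

We have determined the order of this error but not its constant, and our $c_0$ is very small. For $1<\kappa<2$ we exclude an approximation scheme without finding the sharp rate as $\kappa\to1$. The decomposition (3) also relies on the rotation invariance of the squared loss, so other losses need a different argument.

## A Proofs of main results for the upper bounds

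### A.1 Proof of Proposition 1

For $\rho>0$, the AM–GM inequality gives

$$
\inf_{s>0}\big(s^{-n}\|w\|^2+\rho ns\big)=L\rho^{1-1/L}\|w\|^{2/L}.
$$

The ridge problem $\min_w\|Xw-Yu\|^2+\beta s^{-n}\|w\|^2$ has value $u^TR(s)u$. Exchanging the two infima gives

$$
\min_{s\ge0}\big(u^TR(s)u+\rho cs\big)=\min_w\ \|Xw-Yu\|^2+\rho^{1-1/L}\beta L\|w\|^{2/L}. \tag{6}
$$

For $\rho=1$, this identifies $f(u)$ with the scalar-output case of (2).

By Jensen's inequality, $\|Wu\|^{2/L}\ge u^T(W^TW)^{1/L}u$ for unit $u$, with equality at eigenvectors of $W^TW$. Thus

$$
\operatorname{tr}\big((W^TW)^{1/L}\big)=\min_U\sum_j\|Wu_j\|^{2/L}.
$$

In every basis, $\|XW-Y\|_F^2=\sum_j\|XWu_j-Yu_j\|^2$, and the vectors $Wu_j$ can be chosen independently. This proves (3).

Given a basis and scales, let $w_j$ be the ridge solution at scale $s_j$, with $w_j=0$ if $s_j=0$. The balanced factorization of $W=\sum_jw_ju_j^T$ satisfies the claimed bound. ∎

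### A.2 Proof of Proposition 2

The constraint in (4) says that $u^TZu\le f(u)$ for all unit $u$. Summing with the weights $\lambda_j$ shows that $D$ is at most the right side of (5).

The minimum defining $f$ can be restricted to $[0,s_+]$, so $f$ is continuous. Hence $\mathcal C=\operatorname{conv}\{(uu^T,f(u)):\|u\|=1\}$ is compact. The function $\bar f(S)=\min\{v:(S,v)\in\mathcal C\}$ is finite and convex on positive semidefinite matrices of trace one. The right side of (5) equals $K\bar f(I/K)$.

Since $I/K$ is a relative interior point, $\bar f$ has a supporting affine function there. On trace-one matrices we can write it as $S\mapsto\operatorname{tr}(ZS)$. This $Z$ is feasible for (4), and $\operatorname{tr}Z=K\bar f(I/K)$.

The set $\mathcal C$ has dimension at most $K(K+1)/2$, so Carathéodory's theorem gives the number of branches. An orthonormal basis with unit weights is feasible in (5), so $D\le P$. ∎

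### A.3 Proof of Theorem 2

**The cost of one run.** Fix the shift $i$, and let $\Pi_{\mathcal S}$ denote the projector onto $\mathcal S$. We have $R(s_k)=Y^TY-\sum_{l\le k}\Delta_l$. For $k\ge1$, the number of basis vectors with scale $s_k$ is $\dim\mathcal S_k-\dim\mathcal S_{k+1}\le\dim\mathcal U_k$. By Proposition 1, the objective is at most

$$
\|Y\|_F^2-\sum_k\operatorname{tr}(\Pi_{\mathcal S_k}\Delta_k)+c\sum_ks_k\dim\mathcal U_k .
$$

Since $\Delta_k\succeq0$ and $\mathcal S_k\supseteq\mathcal U_k$, this is at most

$$
V_i:=\|Y\|_F^2-\sum_{k=1}^J\operatorname{tr}(\Delta_k-cs_kI)_+ .
$$

**Comparison with the bi-dual.** Let $(\lambda_j,u_j)$ be optimal in (5), and put $\rho=e^{1+1/r}$. Let $\sigma_j$ minimize $u_j^TR(s)u_j+\rho cs$.

We can take $\sigma_j\in\{0\}\cup[s_-,s_+]$. Indeed, scales above $s_+$ are worse than zero. Scales $s\le s_-$ are no better than zero, because $n\ge2$ gives

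$$
R(0)-R(s)\preceq s^nY^TXX^TY/\beta\preceq csI .
$$

Let $k_j$ be the least $k\ge0$ with $s_k\ge\sigma_j$. The matrix $E_k=\sum_{j:k_j\ge k}\lambda_ju_ju_j^T$ satisfies $0\preceq E_k\preceq I$. Therefore $\operatorname{tr}(\Delta_k-cs_kI)_+\ge\operatorname{tr}\big(E_k(\Delta_k-cs_kI)\big)$. Summing over $k$ and using $R(s_{k_j})\preceq R(\sigma_j)$ gives

$$
V_i\le\sum_j\lambda_j\Big(u_j^TR(\sigma_j)u_j+c\sum_{k=1}^{k_j}s_k\Big).
$$

**Averaging over shifts.** If $\sigma_j=0$, the inner sum is empty. Otherwise it is at most $\frac e{e-1}s_{k_j}$. In that case $s_1\le s_-\le\sigma_j$. As $i$ varies, $\log(s_{k_j}/\sigma_j)$ therefore takes the values $\theta,\theta+1/r,\dots,\theta+(r-1)/r$ for some $\theta\in[0,1/r)$.

The average of $s_{k_j}/\sigma_j$ is thus at most $e^{1/r}\int_0^1e^x\,dx=e^{1/r}(e-1)$. It follows that

$$
\min_iV_i\le\sum_j\lambda_j\big(u_j^TR(\sigma_j)u_j+\rho c\sigma_j\big)\le\rho^{1-1/L}\sum_j\lambda_jf(u_j)=\rho^{1-1/L}D,
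$$

where the second inequality uses (6). Letting $r\to\infty$ gives the bound on $P$. ∎

### A.4 Proof of Theorem 3

Put $B=Y^TXX^\dagger Y$ and $B_0=Y^TY-B\succeq0$. For $x>0$ and $b\ge0$, let

$$
\phi_x(b)=\min_{s\ge0}\Big(\frac b{1+x^2s^n/\beta}+cs\Big)=\min_{w\in\mathbb R}\ (xw-\sqrt b)^2+\beta L|w|^{2/L}.
$$

The first expression shows that $\phi_x$ is concave. Let $x_+$ and $x_-$ be the largest and smallest nonzero singular values of $X$. Substituting $\kappa(X)w$ for $w$ in the second expression gives $\phi_{x_-}\le\kappa(X)^{2/L}\phi_{x_+}$.

Diagonalizing $XX^T$ shows that

$$
\phi_{x_+}(u^TBu)\le f(u)-u^TB_0u\le\phi_{x_-}(u^TBu).
$$

The left inequality, Jensen's inequality and (5) give $D\ge\operatorname{tr}B_0+\operatorname{tr}\phi_{x_+}(B)$. In an eigenbasis of $B$, the right inequality gives $\sum_jf(u_j)\le\operatorname{tr}B_0+\operatorname{tr}\phi_{x_-}(B)\le\kappa(X)^{2/L}D$. ∎

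### A.5 Running time and precision

The quantity $\log(s_+/s_-)$ is bounded by a polynomial in the input length. With $r=O(1/\varepsilon)$, Algorithm 1 therefore uses polynomially many matrix operations. For Theorem 3, we choose each scale from zero and a geometric grid of ratio $1+\varepsilon$ covering $[s_-,s_+]$. Rounding a scale upward loses at most a factor $1+\varepsilon$.

Exact eigenvectors are not needed. In Algorithm 1, round the scales upward to nearby rationals, so that each $\Delta_k$ is rational. An approximate eigendecomposition gives a rational subspace $\mathcal U_k$ with

$$
\operatorname{tr}\big(\Pi_{\mathcal U_k}(\Delta_k-cs_kI)\big)\ge\operatorname{tr}(\Delta_k-cs_kI)_+-\zeta,
$$

in time polynomial in the input length and $\log(1/\zeta)$. This adds at most $J\zeta$ to the bound. The sums of subspaces, their projectors and $W$ are then computed exactly over $\mathbb Q$.

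In Theorem 3, it suffices that the numbers $u_j^TBu_j$ are within $\zeta$ of the eigenvalues, because $\phi_x$ is $1$-Lipschitz. In both cases the final factorization is computed to polynomially many bits.

These additive errors are harmless. Every $W$ either has loss at least $\|Y\|_F^2/4$ or satisfies $\|W\|_F\ge\|Y\|_F/(2\|X\|)$. Hence $P\ge2^{-\mathrm{poly}}$, and polynomially many bits make the errors smaller than $\varepsilon P$.

## B Proof of Theorem 4

We use two published results.

**Max-Cut** (Berman & Karpinski, 1999; Alimonti & Kann, 2000). There is $\eta_0>0$ such that it is NP-hard to estimate the maximum cut $\mathrm{mc}$ of a simple graph $(V,E)$ of maximum degree three within additive error $\eta_0|E|$. We may assume that $|E|$ is large and that no vertex is isolated.

**Property (T)** (Kazhdan; see Bekka et al., 2008). Let $\Sigma$ consist of the twelve elementary matrices $I\pm e_ie_j^T$, $i\ne j$, of $\mathrm{SL}_3(\mathbb Z)$. There is $\epsilon_0>0$ such that every unitary representation $\pi$ without nonzero invariant vectors satisfies $\max_{g\in\Sigma}\|\pi(g)x-x\|\ge\epsilon_0\|x\|$ for all $x$. By complexification, this also holds for real orthogonal representations.

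Fix $\eta=\eta_0/6$.

### B.1 Two lemmas

**Lemma 1.** *There are a finite set $\mathcal A$ and elements $g_{ab}\in\mathrm{SL}_3(\mathbb Z)$, for $a,b\in\mathcal A$, with the following property. Let $\pi$ be a finite-dimensional orthogonal representation, and let $J$ project onto its invariant vectors. Then for all families of vectors $(x_a)$ and $(y_b)$,*

$$
\big|\mathbb E_{a,b}\langle x_a,(\pi(g_{ab})-J)y_b\rangle\big|\le\eta\,(\mathbb E_a\|x_a\|^2)^{1/2}(\mathbb E_b\|y_b\|^2)^{1/2},
$$

*where $a$ and $b$ are independent and uniform.*

*Proof.* On the orthogonal complement of the invariant vectors, property (T) places the spectrum of $\frac12(I+\mathbb E_{g\in\Sigma}\pi(g))$ in $[0,1-\epsilon_0^2/48]$. Expanding a large power of this operator gives a list $g_1,\dots,g_q$, independent of $\pi$, with $\|\mathbb E_k\pi(g_k)-J\|\le\eta/2$. Repeat the list so that $q\ge2/\eta^2$.

Let $\mathcal A$ consist of the pairs $(i,\varphi)$, where $i\in\{1,\dots,q\}$ and $\varphi$ maps $\{1,\dots,q\}$ to itself. For $a=(i,\varphi)$ and $b=(j,\psi)$, set $g_{ab}=g_{\psi(i)}$. The operators $T_{ab}=\pi(g_{ab})-J$ are contractions.

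If $a$ and $a'$ have different first coordinates, then $g_{ab}$ and $g_{a'b}$ are independent for uniform $b$. In that case $\|\mathbb E_bT_{ab}T_{a'b}^T\|\le\eta^2/4$. For each $a$, the remaining $a'$ form a fraction $1/q$ of $\mathcal A$. Hence

$$
\mathbb E_b\|\mathbb E_aT_{ab}^Tx_a\|^2\le(\eta^2/4+1/q)\,\mathbb E_a\|x_a\|^2\le\eta^2\,\mathbb E_a\|x_a\|^2 .
$$

The Cauchy–Schwarz inequality in $b$ finishes the proof. ∎

**Lemma 2.** *Partition $K$ coordinates into blocks numbered $1,\dots,b_0$. Let $H$ be skew-symmetric, with zero diagonal blocks and $\|H\|\le\nu$. For $T\ge1$, let $A$ be the diagonal matrix equal to $iT$ on block $i$. Define*

$$
\Gamma=\min_{\Pi\text{ projector}}\|[A,\Pi]-H\|_F^2,\qquad\Theta(S)=\tfrac12\|H\|_F^2+\tfrac12\langle H,SHS\rangle .
$$

*Then, with implied constants depending only on $b_0$ and $\nu$:*

1. *$\Gamma\ge\Theta(S)-O(K/T)$ for some block-diagonal symmetric $S$ with $\|S\|\le1$.*
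2. *$\Gamma\le\Theta(S)+O(K/T)$ for every diagonal sign matrix $S$.*

*Proof.* If $S$ is symmetric and orthogonal, then $Z\mapsto SZS$ is an orthogonal involution. The squared distance from $H$ to its $(-1)$-eigenspace is $\|(H+SHS)/2\|_F^2=\Theta(S)$.

For part 1, let $\Pi$ be optimal and put $S'=2\Pi-I$. Then $S'[A,\Pi]S'=-[A,\Pi]$, so $\Gamma\ge\Theta(S')$. Comparison with $\Pi=0$ gives $\|[A,\Pi]\|_F\le2\nu\sqrt K$.

Let $S$ be the block-diagonal part of $S'$, which is a contraction. Distinct eigenvalues of $A$ differ by at least $T$, so $\|S-S'\|_F\le4\nu\sqrt K/T$. Thus $|\Theta(S)-\Theta(S')|=O(K/T)$.

For part 2, write $\Pi_0=(I+S)/2=\operatorname{diag}(p_i)$. Define a skew-symmetric matrix by

$$
\Omega_{ij}=\frac{H_{ij}(p_j-p_i)}{A_{ii}-A_{jj}}
$$

when $i$ and $j$ lie in different blocks, and $\Omega_{ij}=0$ otherwise. Each nonzero block of $\Omega$ is a block of $[H,\Pi_0]$ divided by a number of modulus at least $T$. Therefore $\|\Omega\|=O(1/T)$.

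Comparing entries gives $[A,[\Omega,\Pi_0]]=(H-SHS)/2$. The projector $\Pi=\exp(\Omega)\Pi_0\exp(-\Omega)$ equals $\Pi_0+[\Omega,\Pi_0]+O(T^{-2})$ in spectral norm. Since $\|A\|=O(T)$, we obtain

$$
[A,\Pi]-H=-(H+SHS)/2+O(1/T)
$$

in spectral norm. Taking squared Frobenius norms proves part 2. ∎

### B.2 The construction

Color the graph greedily with ten colors so that vertices at distance one or two have different colors. Orient each edge toward its larger color. The set $E_{ij}$ of edges from color $i$ to color $j$ is then a matching.

Put $x=|E|^2$ and $t=x^2+x+1$. By the prime number theorem, we can assign distinct primes $p_e\in[(1-\eta/3)x,x]$ to the edges.

The group $\mathrm{SL}_3(\mathbb Z)$ acts $2$-transitively on the projective plane over $\mathbb F_{p_e}$. Its representation on sum-zero functions is therefore absolutely irreducible, of dimension $d_e=p_e^2+p_e\ge(1-\eta)t$. Different edges give different dimensions, so these representations are inequivalent.

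Let $U_e(g)$ be the permutation matrix of $g$ times the projector onto sum-zero functions, padded with zeros to size $t\times t$. It is rational, and $\Pi_e=U_e(I)$ is a projector of rank $d_e$.

We take $t$ coordinates for each pair $(v,a)\in V\times\mathcal A$, so that $K=|V||\mathcal A|t$. For each oriented edge $e=(v,w)$, set

$$
H_{(v,a),(w,b)}=U_e(g_{ab}),\qquad H_{(w,b),(v,a)}=-U_e(g_{ab})^T .
$$

All other entries are zero. Then $\|H\|\le3|\mathcal A|$ and $\|H\|_F^2=2|\mathcal A|^2\sum_ed_e$.

Group the coordinates into blocks according to the color of $v$ and the index $a$. There are at most $10|\mathcal A|$ blocks, and the diagonal blocks of $H$ vanish. Lemma 2 thus applies with absolute constants.

### B.3 Evaluating the objective

Let $S$ be a block-diagonal symmetric contraction. For $v,v'$ of the same color, write $S^a_{vv'}$ for its $t\times t$ submatrix indexed by $(v,a)$ and $(v',a)$. Put $z_v=\mathbb E_a\operatorname{tr}(S^a_{vv})/t\in[-1,1]$.

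Writing $e=(v,w)$ and $e'=(v',w')$, we have

$$
\frac{\langle H,SHS\rangle}{2|\mathcal A|^2}=\sum_{i<j}\ \sum_{e,e'\in E_{ij}}\mathbb E_{a,b}\big\langle S^a_{vv'},\,U_e(g_{ab})S^b_{ww'}U_{e'}(g_{ab})^T\big\rangle .
$$

Apply Lemma 1 to each term, using the representation $Z\mapsto U_e(g)ZU_{e'}(g)^T$ on $\Pi_e\mathbb R^{t\times t}\Pi_{e'}$. Projecting the submatrices of $S$ onto this space leaves the term unchanged and does not increase their norms.

By Schur's lemma, there are no nonzero invariant vectors when $e\ne e'$. When $e=e'$, they are the multiples of $\Pi_e$, and their contribution is

$$
d_ez_{v,e}z_{w,e},\qquad z_{v,e}:=\mathbb E_a\langle S^a_{vv},\Pi_e\rangle/d_e\in[-1,1].
$$

We have $|d_ez_{v,e}-tz_v|\le\eta t$ and $|z_{w,e}-z_w|\le2\eta$. This contribution is therefore within $3\eta t$ of $tz_vz_w$.

By the Cauchy–Schwarz inequality, the total error from Lemma 1 for one pair of colors is at most

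$$
\eta\Big(\mathbb E_a\sum_{e,e'}\|S^a_{vv'}\|_F^2\Big)^{1/2}\Big(\mathbb E_b\sum_{e,e'}\|S^b_{ww'}\|_F^2\Big)^{1/2}\le\eta t|E_{ij}| .
$$

The last step uses that $E_{ij}$ is a matching. Each sum is then the squared Frobenius norm of a principal submatrix of $S$ of order $t|E_{ij}|$.

Adding the term $\frac12\|H\|_F^2$, we conclude that

$$
\Big|\frac{\Theta(S)}{|\mathcal A|^2t}-\sum_{(v,w)\in E}(1+z_vz_w)\Big|\le5\eta|E| .
$$

The sum is affine in each $z_v$. Its minimum over $[-1,1]^V$ is thus $2(|E|-\mathrm{mc})$, attained at a sign vector. Every sign vector arises from a diagonal sign matrix $S$. For a sufficiently large absolute integer $T$, Lemma 2 now gives

$$
\Big|\frac\Gamma{2|\mathcal A|^2t}-(|E|-\mathrm{mc})\Big|\le3\eta|E| . \tag{7}
$$

### B.4 From $\Gamma$ to $Q$

If some orthonormal vectors span the range of $\Pi$, then $\sum_j(u_j^TAu_j)^2\le\|\Pi A\Pi\|_F^2$. Equality holds when they diagonalize the compression of $A$. Hence

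$$
Q(A,M)=\min_\Pi\ \operatorname{tr}(\Pi M)-\|\Pi A\Pi\|_F^2 .
$$

Take $A$ as in Lemma 2 and $M=A^2-[A,H]$, which is symmetric. The identities

$$
\operatorname{tr}(\Pi A^2)-\|\Pi A\Pi\|_F^2=\tfrac12\|[A,\Pi]\|_F^2,\qquad\operatorname{tr}(\Pi[A,H])=\langle[A,\Pi],H\rangle
$$

give $Q(A,M)=\frac12(\Gamma-\|H\|_F^2)$.

Since $K\le2|E||\mathcal A|t$, inequality (7) shows that an estimate of $Q$ within $\eta K$ determines $\mathrm{mc}$ within $5\eta|E|<\eta_0|E|$. The construction takes polynomial time.

Finally, $\|A\|$ and $\|M\|$ are bounded by absolute constants, and $Q(\lambda A,\lambda^2M)=\lambda^2Q(A,M)$. A fixed rational rescaling makes both norms at most one. ∎

## C Proofs of main results for the lower bounds

### C.1 The instances and two lemmas

Given $h_1,\dots,h_m>0$ and positive semidefinite matrices $B_1,\dots,B_m$ of equal size, take $X=\operatorname{diag}(\sqrt{\beta h_1}I,\dots,\sqrt{\beta h_m}I)$. Let $Y$ stack the matrices $Y_i=(cB_i)^{1/2}$. Proposition 1 becomes

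$$
\frac Pc=\min_U\sum_jg(u_j^TB_1u_j,\dots,u_j^TB_mu_j),\qquad g(b)=\min_{s\ge0}\Big(s+\sum_i\frac{b_i}{1+h_is^n}\Big). \tag{8}
$$

In particular, $P/c\le\sum_i\operatorname{tr}B_i$.

We describe the instances with real entries, which loses nothing. The $B_i$ will have bounded norm, and will be built from the matrices $A,M$ of Theorem 4 by a fixed number of sums, products, square roots and real constants. Replace the square roots by fixed rational polynomials and the constants by rationals. This gives rational $Y_i$ in polynomial time, with $Y_i^TY_i/c$ within any prescribed constant of $B_i$ in spectral norm. The entries of $X$ can be rounded likewise, preserving their rational ratio when $m=2$.

The function $g$ is $1$-Lipschitz in each $b_i$. Changing the $h_i$ by factors of at most $1+\zeta$ changes $g$ by at most that factor. The rounding therefore changes (8) by an arbitrarily small multiple of $K$.

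We say that a function on $\mathbb R^2$ has a *curved kink* at $z^*$ if, near $z^*$, it equals $g_0+\min\{0,F\}$, where:

- $g_0$ is affine and $F$ is twice continuously differentiable;
- $F(z^*)=0$ and $\nabla F(z^*)\ne0$;
- some $\xi\perp\nabla F(z^*)$ satisfies $\xi^T\nabla^2F(z^*)\xi<0$.

**Lemma 3.** *Suppose $G$ has a curved kink at $z^*$, and let $r_0>0$. There is $\gamma'>0$ such that it is NP-hard to estimate $\min_U\sum_jG(u_j^TZ_1u_j,u_j^TZ_2u_j)$ within $\gamma'K$, for symmetric matrices with $\|Z_i-z_i^*I\|\le r_0$.*

*Proof.* Scale $\xi$ so that $\xi^T\nabla^2F(z^*)\xi=-2$, and choose $\zeta\in\mathbb R^2$ with $\nabla F(z^*)\cdot\zeta=1$. Uniformly over $|\alpha|,|\mu|\le1$, Taylor's theorem gives

$$
F(z^*+\delta\alpha\xi+\delta^2\mu\zeta)=\delta^2(\mu-\alpha^2)+o(\delta^2).
$$

Put $Z_i=z_i^*I+\delta\xi_iA+\delta^2\zeta_iM$. The minimum in the statement then equals

$$
Kg_0(\operatorname{tr}Z_1/K,\operatorname{tr}Z_2/K)+\delta^2Q(A,M)+K\,o(\delta^2),
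$$

where $o(\delta^2)$ is uniform in $K$, $A$ and $M$. Fix $\delta$ so small that the last term is at most $\gamma\delta^2K/4$ in modulus and $\|Z_i-z_i^*I\|\le r_0$. Theorem 4 gives the claim with $\gamma'=\gamma\delta^2/2$. ∎

**Lemma 4.** *Let $n\ge2$, $b\in[3/4,5/4]$ and $z_0\ge4$, with $e^{z_0}/4\ge n(b-1)$. Then*

$$
s+\frac b{1+ns^n}\ge b\qquad\text{for all }0\le s\le e^{-z_0/n}.
$$

*Proof.* The case $s=0$ is trivial. Otherwise put $x=ns^n$. If $x\le1$, then

$$
\frac{bx}{s(1+x)}=\frac{b\,n^{1/n}x^{1-1/n}}{1+x}\le\frac54e^{1/e}\frac{\sqrt x}{1+x}<1,
$$

which rearranges to the claim.

If $x>1$, write $s=e^{-z/n}$ with $z\ge z_0$. Since $e^z\ge8z$ for $z\ge4$,

$$
s+\frac b{1+x}\ge1-\frac zn+\frac{3e^z}{8n}\ge1+\frac{e^z}{4n}\ge b.\qquad∎
$$

### C.2 Proof of Proposition 3

Take $h_1=\kappa^2$ and $h_2=1$. Put $\psi_i(s)=h_is^n/(1+h_is^n)$ and $\theta_i(s)=\psi_i(s)/s$, with $\theta_i(0)=0$. Then

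$$
g(b)=b_1+b_2+\min_{s\ge0}\ s\big(1-b\cdot\theta(s)\big).
$$

Because $n\ge2$, each $\theta_i$ is bounded and tends to zero at $0$ and at $\infty$. As a function of $\log s$, $\log\theta_1$ has strictly negative second derivative. So $\theta_1$ has a unique maximizer, at which $\theta_1''<0$.

The same holds for $\theta_1+\lambda\theta_2$ when $\lambda>0$ is small. Indeed, all its maximizers lie in a fixed small interval around that of $\theta_1$, and its second derivative is negative there. Call the maximizer $s^*$, and let $b^*$ be the multiple of $(1,\lambda)$ with $b^*\cdot\theta(s^*)=1$.

The function $k(s)=s-b^*\cdot\psi(s)$ satisfies $k(s^*)=k'(s^*)=0$ and $k''(s^*)>0$. Choose a compact interval $\mathcal I\subset(0,\infty)$ around $s^*$ on which $k''>0$. Outside $\mathcal I$, the supremum of $b^*\cdot\theta$ is below one. Hence, for $b$ near $b^*$,

$$
g(b)=b_1+b_2+\min\{0,F(b)\},\qquad F(b)=\min_{s\in\mathcal I}\big(s-b\cdot\psi(s)\big).
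$$

By the implicit function theorem, $F$ is smooth near $b^*$, with

$$
F(b^*)=0,\qquad\nabla F(b^*)=-\psi(s^*),\qquad\nabla^2F(b^*)=-\frac{\psi'(s^*)\psi'(s^*)^T}{k''(s^*)} .
$$

The ratios $\psi_i'/\psi_i=n/(s(1+h_is^n))$ differ for $i=1,2$. So $\psi(s^*)$ and $\psi'(s^*)$ are linearly independent, and $g$ has a curved kink at $b^*$.

Apply Lemma 3 with $r_0<\min_ib_i^*$, and set $B_i=Z_i\succ0$. It is NP-hard to estimate $P/c$ within a fixed multiple of $K$. Since $P/c\le2(b_1^*+b_2^*)K$, the proposition follows. ∎

### C.3 Proof of Proposition 4

Take $h_1=n$ and $h_2=n/4$, so that $\kappa(X)=2$, and assume $n\ge12$. Write $b_2=z$ and $b_1=1+\mu/n-z$, where $|\mu|\le3$ and $0\le z\le1/2$.

The scale $s=0$ has cost $1+\mu/n$ in (8). Since $h_i\le n$, Lemma 4 shows that scales $s\le e^{-4/n}$ do no better. Scales $s\ge e^{4/n}$ cost at least $1+4/n$, so they do no better either.

For $s=e^{x/n}$ with $|x|\le4$, we have uniformly as $n\to\infty$

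$$
n\Big(s+\sum_i\frac{b_i}{1+h_is^n}-1\Big)\longrightarrow x+(1+3z)e^{-x}.
$$

The limit is minimized at $x=\log(1+3z)$. Therefore, uniformly in $(\mu,z)$,

$$
n\big(g(b)-1\big)\longrightarrow G(\mu,z):=\min\{\mu,\ 1+\log(1+3z)\}.
$$

The function $G$ has a curved kink at $(1+\log2,\,1/3)$, with $g_0=\mu$ and $\xi=(3/2,1)$. Lemma 3 with $r_0=1/6$ gives an absolute constant $\gamma'$ and hard instances $(Z_1,Z_2)$.

Put $B_2=Z_2$ and $B_1=I+Z_1/n-Z_2$, both positive definite. For $n$ above an absolute constant, $n(P/c-K)$ is within $\gamma'K/2$ of the minimum in Lemma 3. Since $P/c\le5K/4$, approximating $P$ within $1+c_1/L$ is NP-hard for a small absolute $c_1$. ∎

### C.4 Proof of Proposition 5

**Discretization.** Let $(A,M)$ be as in Theorem 4. Choose equally spaced points $-1=a_1<\dots<a_m=1$ with spacing at most $\min\{1/4,\sqrt\gamma/2\}$, so that $m$ is an absolute constant. Put $\Psi_k=M-2a_kA+a_k^2I$.

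Let $Q'$ be the minimum of $\sum_ju_j^T\Psi_{k_j}u_j$ over orthonormal systems in $\mathbb R^K$, possibly empty, and labels $k_j\in\{1,\dots,m\}$. For unit $u$,

$$
u^T\Psi_ku=u^TMu-(u^TAu)^2+(u^TAu-a_k)^2 .
$$

Hence $|Q'-Q(A,M)|\le\gamma K/4$.

Since $\|\Psi_{i-1}-\Psi_i\|\le1$, we can define $G_i=(I+\Psi_{i-1}-\Psi_i)^{1/2}$ for $2\le i\le m$. With $M_0=(m-1)I-\Psi_m$, telescoping gives

$$
(k-1)I+\sum_{i>k}G_i^2-M_0=\Psi_k. \tag{9}
$$

**The instance.** Fix a small $\varepsilon>0$ with $2m\varepsilon^2\le1$. Implied constants below depend only on $m$. Put $\omega=\ell/n$. We take $\ell_0$ large and $\omega_0$ small in terms of $m$ and $\varepsilon$.

The output space is $\mathbb R^{mK}$, with vectors $v=(u,w)$, where $w=(w_2,\dots,w_m)$. Define symmetric matrices by

$$
v^T\widehat Mv=u^TM_0u-\varepsilon^{-2}\|w\|^2,\qquad v^TB_iv=\tfrac1{16}\|\varepsilon G_iu-w_i\|^2\quad(i\ge2),
$$

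and set

$$
B_1=I+\omega\widehat M-\sum_{i\ge2}B_i,\qquad h_i=ne^{-(i-1)\ell}.
$$

We have $\sum_{i\ge2}B_i\preceq I/8$, and we may assume $\omega\|\widehat M\|\le1/4$. So $B_1\succ0$. Also $\kappa(X)=e^{(m-1)\ell/2}<e^{m\ell}$.

For unit $v$, put $b_i=v^TB_iv$ and $\bar b=\sum_ib_i=1+\omega v^T\widehat Mv$. Define

$$
\tau(v)=\big(g(b)-\bar b\big)/\omega\le0 .
$$

By (8), $P/c=\sum_i\operatorname{tr}B_i+\omega\tau^*$, where $\tau^*$ is the minimum of $\sum_j\tau(v_j)$ over orthonormal bases. We show that $\tau^*=Q'+O(\varepsilon K)$.

**Upper bound on $\tau^*$.** Let $\mathcal N_k=\bigcap_{i>k}\ker B_i$. These subspaces increase with $k$. For unit $v\in\mathcal N_k$, the scale $s=e^{(k-1)\omega}$ has $h_is^n\ge n$ for all $i\le k$. So $g(b)\le e^{(k-1)\omega}+5/(4n)$. For small $\omega$ and large $\ell$, this gives

$$
\tau(v)\le k-1+\varepsilon-u^TM_0u+\varepsilon^{-2}\|w\|^2. \tag{10}
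$$

Take a system $u_1,\dots,u_r$ attaining $Q'$, ordered by increasing label. Extend $u_j$ to a vector in $\mathcal N_{k_j}$ by setting $w_i=\varepsilon G_iu_j$ for $i>k_j$ and $w_i=0$ otherwise. Collect the two parts of these vectors as the columns of matrices $U$ and $W$. Then $\|W\|_F^2=O(\varepsilon^2K)$.

Gram–Schmidt orthonormalization keeps the $j$th vector in $\mathcal N_{k_j}$. It replaces $(U,W)$ by $(UC^{-1},WC^{-1})$, where $C$ is upper triangular with positive diagonal and $C^TC=I+W^TW$. We have $\|C^{-1}\|\le1$, and hence $C_{jj}\ge1$. Therefore

$$
\|C^{-1}-I\|_F^2\le\|C-I\|_F^2=2r+\|W\|_F^2-2\operatorname{tr}C\le\|W\|_F^2,
$$

and $\|WC^{-1}\|_F\le\|W\|_F$.

Summing (10) over the new vectors gives at most

$$
\sum_j\Big(k_j-1-u_j^TM_0u_j+\sum_{i>k_j}\|G_iu_j\|^2\Big)+O(\varepsilon K),
$$

which equals $Q'+O(\varepsilon K)$ by (9). Completing the system to a basis adds only nonpositive terms. Thus $\tau^*\le Q'+O(\varepsilon K)$.

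**Lower bound on $\tau^*$.** Suppose $\tau(v)<0$, and let $s$ attain the minimum defining $g(b)$. We have $h_i\le n$ and $n(\bar b-1)\le\ell\|\widehat M\|$. For large $\ell$, Lemma 4 applies with $z_0=\varepsilon\ell$. It shows that $s=e^{x\omega}$ for some $x>-\varepsilon$.

Let $k\le m$ be the largest index with $k-1<x+\varepsilon$. Then $(s-1)/\omega\ge x>k-1-\varepsilon$. For $i>k$ we have $h_is^n\le ne^{-\varepsilon\ell}$. For small $\omega$ and large $\ell$, it follows that

$$
\frac1{\omega(1+h_is^n)}\ge\frac1{\omega+\ell e^{-\varepsilon\ell}}\ge16\varepsilon^{-3}.
$$

Consequently,

$$
0>\tau(v)\ge k-1-\varepsilon-u^TM_0u+\varepsilon^{-2}\|w\|^2+\varepsilon^{-3}\sum_{i>k}\|\varepsilon G_iu-w_i\|^2 .
$$

This forces $\|w\|^2=O(\varepsilon^2)$. Minimizing over $w_i$ also shows that

$$
\varepsilon^{-2}\|w_i\|^2+\varepsilon^{-3}\|\varepsilon G_iu-w_i\|^2\ge\frac{\|G_iu\|^2}{1+\varepsilon}.
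$$

Using $\|u\|\le1$ and (9), we obtain

$$
\tau(v)\ge u^T\Psi_ku-O(\varepsilon). \tag{11}
$$

Now take any orthonormal basis. Let $U$ and $W$ collect the two parts of its $r$ vectors with $\tau<0$. Then $U^TU=I-W^TW$ and $\|W\|_F^2=O(\varepsilon^2K)$. Since $U$ is a contraction with $K$ rows, $r-\|W\|_F^2=\|U\|_F^2\le K$. After discarding $O(\varepsilon^2K)$ vectors we may therefore assume $r\le K$. By (11), each discarded vector contributes at least $-O(1)$.

Let $\widetilde U$ be a polar factor of $U$, with orthonormal columns. Then

$$
\|U-\widetilde U\|_F^2=\sum_i(1-\sigma_i(U))^2\le\sum_i(1-\sigma_i(U)^2)=\|W\|_F^2=O(\varepsilon^2K).
$$

Summing (11) and replacing $U$ by $\widetilde U$ gives $\tau^*\ge Q'-O(\varepsilon K)$.

**Conclusion.** Fix $\varepsilon$ so small that $|\tau^*-Q'|\le\gamma K/4$. This also fixes $\ell_0$ and $\omega_0$ as absolute constants. We obtain

$$
\Big|\frac1\omega\Big(\frac Pc-\sum_i\operatorname{tr}B_i\Big)-Q(A,M)\Big|\le\frac{\gamma K}2,\qquad\frac Pc\le\frac54mK .
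$$

An approximation of $P$ within the factor $1+\gamma\omega/(5m)$ thus estimates $Q(A,M)$ within $3\gamma K/4$, which leaves room for the rounding in Appendix C.1. By Theorem 4 this is NP-hard, so we can take $c_2=\gamma/(5m)$. ∎
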